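\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gam}{\mathsf{g}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{The Rarity of Redundancy:\\ Sharp exponents for the dominance of synergy in random systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A system of $n$ variables is called synergy-dominated when its O-information is negative. Liardi et al.\ recently proved that the average O-information of Dirichlet and Wishart ensembles tends to $-\infty$, and saw in simulations that positive values become scarce. Here we determine how scarce they are. For variables with $q$ states, the O-information is non-negative with probability $\exp[-(c+o(1))q^n]$, and we identify $c>0$ together with the whole upper-tail rate function. For Gaussian variables, redundancy-dominated systems fill a fraction $(e/4)^{n^2/8+\mathcal O(n)}$ of all correlation matrices. This comes from an exact formula for Wishart ensembles with any number $\nu\ge n$ of degrees of freedom. The formula also gives a fluctuation relation, and shows that synergy dominates with probability tending to one if and only if $\nu=o(n^3)$.
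\end{abstract}

\section*{Introduction}

The parts of a complex system can depend on each other in two contrasting ways. They can hold copies of the same information, which is redundancy, or obey constraints that show up only in large groups, which is synergy. The O-information $\Omega$~\cite{rosas} summarises the balance between the two, and its sign is widely used to classify systems. To interpret that sign, one needs to know how often each outcome occurs by chance.

Barrett~\cite{barrett} found net synergy to be common among three Gaussian variables. Liardi, Rosas, Marinazzo, Varley, Gastpar and Mediano~\cite{liardi} took the question to large systems. They computed $\E[\Omega]$ under a symmetric Dirichlet prior on $n$ bits and under a Wishart prior on Gaussians. Their main result is that $\E[\Omega]\to-\infty$ in both cases, taking $\nu=n$ degrees of freedom in the second. For the stronger statement that almost all large systems have $\Omega<0$, they relied on Monte Carlo evidence.

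Several related works describe other aspects of these ensembles. Menesse et al.~\cite{menesse} expand $\Omega$ around independence and compute the bias of its plug-in estimate. Caprioglio et al.~\cite{caprioglio} link Gaussian synergy to antibalanced correlations, and Hansen~\cite{hansen} describes the spectrum and extreme entries of a uniformly drawn correlation matrix. To our knowledge, the rate at which $\Prob(\Omega\ge0)$ decays has not been determined for either ensemble.

In this work we find that rate for both, with matching upper and lower bounds. Our results imply the divergence of the mean proved in Ref.~\cite{liardi}, and they cover every finite alphabet and every $\nu\ge n$.

\section*{Results}

\subsection*{Redundancy is doubly exponentially rare in discrete systems}

For $\bm X^n=(X_1,\dots,X_n)$, write $\bm X_{-j}$ for all variables other than $X_j$. The O-information is $\Omega=\TC-\DTC$, where
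\begin{equation}
\TC=\sum_{j=1}^nH(X_j)-H(\bm X^n),\qquad
\DTC=H(\bm X^n)-\sum_{j=1}^nH(X_j|\bm X_{-j})
\end{equation}
are the total correlation and the dual total correlation. Both are non-negative~\cite{han}. Entropies are measured in nats.

Let each variable take $q\ge2$ values, and draw the joint distribution from the symmetric Dirichlet law $\mathrm{Dir}(q^n,\alpha)$. The tail of $\Omega$ is governed by an optimisation over the law of a single positive number. For $u\in[0,\infty)^q$ with sum $|u|$, and for a probability measure $\rho$ on $[0,\infty)$, define
\begin{equation}
\varphi(u)=|u|\Big(1-\frac{H(u/|u|)}{\ln q}\Big),\qquad
\cE(\rho)=\frac1q\int\varphi\,d\rho^{\otimes q},
\end{equation}
with $\varphi(0)=0$. Let $\gam$ be the Gamma law with shape $\alpha$ and rate $1$, let $\KL$ denote relative entropy, and put
\begin{equation}\label{eq:F}
F(b)=\inf_\rho\big\{\KL(\rho\|\gam)+b\,\cE(\rho)\big\},\qquad b\ge0 .
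\end{equation}

\begin{theorem}\label{thm:dir}
Fix $q\ge2$ and $\alpha>0$. For every $\omega<1$,
\begin{equation}\label{eq:ldp}
\lim_{n\to\infty}\frac1{q^n}\ln\Prob\big(\Omega\ge\omega\,n\ln q\big)=-\cJ(\omega),
\qquad
\cJ(\omega)=\max_{0\le b\le1}\big\{F(b)-\alpha\ln(1-b\omega)\big\}.
\end{equation}
The rate $\cJ(\omega)$ is positive exactly when $\omega>\omega_*$, where
\[
\omega_*=\frac{\psi(q\alpha+1)-\psi(\alpha+1)}{\ln q}-1<0
\]
and $\psi$ is the digamma function. For $0\le\omega<1$ it equals $F(1)-\alpha\ln(1-\omega)$. In particular,
\begin{equation}\label{eq:dirzero}
\Prob(\Omega\ge0)=\exp\big[-(F(1)+o(1))\,q^n\big],\qquad F(1)>0 .
\end{equation}
\end{theorem}

All proofs are given in \textit{Methods}. For $q=2$, the number $\omega_*\ln2$ is the slope of the mean found in Ref.~\cite{liardi}. Since $\Omega\le n\ln q$, Theorem~\ref{thm:dir} implies $\E[\Omega]\to-\infty$. It also shows that any fixed excess over that slope has doubly exponentially small probability.

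The function $F$ is easy to bracket. If $Z=\varphi(u)$ with $u\sim\mathrm{Dir}(q,\alpha)$, then
\begin{equation}\label{eq:bracket}
-\frac1q\ln\E\big[(1+bZ)^{-q\alpha}\big]\le F(b)\le\alpha\ln\big(1+b\,\E[Z]\big).
\end{equation}
For the uniform prior on binary systems ($q=2$, $\alpha=1$), these bounds on $F(1)$ evaluate to about $0.19$ and $0.25$.

The proof exhibits a mechanism that attains the exponent in Eq.~\eqref{eq:dirzero}. A fixed share of the probability collects on the $q$ states in which all variables agree, while the weights of the other states follow a modified law $\rho$. The two terms of $F(1)$ are the cost of modifying the weights and the cost of collecting enough mass to offset their synergy. Similar condensation is known for independent variables under two constraints~\cite{szavits,chatterjee}.

\subsection*{Gaussian systems obey an exact fluctuation relation}

We next consider centred Gaussian systems with covariance $\Sigma\sim\mathcal W(\bm I_n,\nu)$, for $n\ge3$ and real $\nu\ge n$. The associated correlation matrix $R$ has density proportional to $(\det R)^{(\nu-n-1)/2}$. Thus $\nu=n+1$ gives the uniform distribution on the elliptope, the set of all correlation matrices (see, e.g., Ref.~\cite{hansen}).

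The dual total correlation of $\Sigma$ is the total correlation of $\Sigma^{-1}$, as noted by Pascual-Marqui et al.~\cite{pascual}. Inversion therefore reverses the sign of $\Omega$. We find that this symmetry constrains the whole distribution of $\Omega$ at every finite size.

\begin{theorem}\label{thm:fr}
For every measurable $g\ge0$,
\begin{equation}\label{eq:fr}
\E\big[g(-\Omega)\big]=\E\big[e^{\nu\Omega}g(\Omega)\big].
\end{equation}
Moreover, with $\kappa=(2\nu-n-1)/4$,
\begin{equation}\label{eq:B}
2\,\Prob(\Omega\ge0)\le\E\big[e^{\nu\Omega/2}\big]\le
B_{n,\nu}:=\Bigg[\frac{\sqrt2\,\Gamma(\frac\nu4+\frac12)\,\Gamma(\kappa)}{\Gamma(\frac\nu4)}\Bigg]^n
\prod_{j=0}^{n-1}\Gamma\Big(\frac{\nu-j}2\Big)^{-1}.
\end{equation}
\end{theorem}

Equation~\eqref{eq:fr} says that the value $-x$ is exactly $e^{\nu x}$ times as likely as the value $x$. It has the form of the fluctuation relations of non-equilibrium physics~\cite{gallavotti,crooks}. In particular, synergy-dominated systems are a strict majority for every $n\ge3$ and $\nu\ge n$. This agrees with the figure of about 63\% reported for the three-variable elliptope~\cite{liardi}.

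\subsection*{The redundant fraction of Gaussian systems has an explicit exponent}

The bound in Eq.~\eqref{eq:B} has the correct exponential order. For $\gamma\ge1$, define
\begin{equation}\label{eq:I}
\cI(\gamma)=\frac12\left[\int_{\gamma-1}^{\gamma}x\ln x\,dx-\Big(\gamma-\frac12\Big)\ln\Big(\gamma-\frac12\Big)\right].
\end{equation}
Then $\cI(1)=\frac18\ln(4/e)\approx0.0483$. Since $(x\ln x)''=1/x$, the error formula for the midpoint rule gives $1/(48\gamma)\le\cI(\gamma)\le1/(48(\gamma-1))$.

\begin{theorem}\label{thm:wish}
There is an absolute constant $C$ such that, for all $n\ge3$ and $\nu\ge n$,
\begin{equation}\label{eq:wish}
-C\sqrt{\frac{n^3}\nu}\;\le\;\ln\big[2\,\Prob(\Omega\ge0)\big]+n^2\,\cI\Big(\frac\nu n\Big)\;\le\;C\,\frac{n^2}\nu .
\end{equation}
If $n\to\infty$ and $n^3/\nu\to\lambda\in[0,\infty)$, then
\begin{equation}\label{eq:window}
\Prob(\Omega\ge0)\to\Phi\big(-\sqrt{\lambda/24}\,\big),
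\end{equation}
where $\Phi$ is the standard normal distribution function.
\end{theorem}

The function $\cI$ is Lipschitz on $[1,2]$. Hence, both for the ensemble $\nu=n$ of Ref.~\cite{liardi} and for the uniform distribution on the elliptope,
\begin{equation}
\Prob(\Omega\ge0)=(e/4)^{\,n^2/8+\mathcal O(n)} .
\end{equation}
In general the main term $n^2\cI(\nu/n)$ is of order $n^3/\nu$, so it dominates both error terms whenever it diverges. Consequently $\Prob(\Omega<0)\to1$ if and only if $\nu=o(n^3)$.

\section*{Discussion}

These results quantify the claim that synergy is typical. In both ensembles, the logarithm of the probability of redundancy is proportional to the number of free parameters: of order $q^n$ for discrete systems, and of order $n^2$ for correlation matrices.

\subsection*{Random systems and measured data}

The Wishart ensemble also describes estimation error. Up to rescaling of the variables, it is the law of the sample covariance of $n$ independent Gaussian variables observed $\nu+1$ times. Plug-in estimates of $\Omega$ are known to be biased towards synergy~\cite{menesse}, and Theorem~\ref{thm:wish} shows how long this affects their sign. Even with $n^3/24$ observations of independent variables, the estimate is negative with limiting probability $\Phi(1)\approx84\%$.

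The scale $n^3$ is also where Wishart matrices become indistinguishable from Gaussian orthogonal ones~\cite{bubeck,jiang,racz}. The link is the sum of signed triangles. This statistic detects that transition~\cite{bubeck}, and it is the leading term of $\Omega$ near independence~\cite{caprioglio,menesse}.

\subsection*{Limitations and future work}

The discrete exponent is given by a variational problem that we have not solved in closed form, and we keep $q$ and $\alpha$ fixed as $n$ grows. In the Gaussian case we obtain the sharp exponent at the threshold $\Omega=0$, and leave the full rate function open. Finally, our results concern unstructured priors. Sparse or latent-variable ensembles may behave differently.

\subsection*{Conclusion}

Under both priors, the dominance of synergy extends from the average system to all but a vanishing fraction of systems, and the exponential size of that fraction can be computed. It provides a reference against which an observed sign of the O-information can be judged.

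\section*{Methods}

\subsection*{Upper tail of $\Omega$ in discrete systems}

We use the Gibbs variational principle, $-\ln\int e^{-h}dP=\min_Q\{\KL(Q\|P)+\int h\,dQ\}$ for $h\ge0$. We also use the standard entropy inequality, valid for any event $E$,
\begin{equation}\label{eq:entineq}
Q(E)\ln\frac1{P(E)}\le\KL(Q\|P)+\ln2 .
\end{equation}

\subsubsection*{Weights and lines}

Put $N=q^n$. A Dirichlet vector can be written as $w/|w|$, where the weights $w_x$ are independent Gamma variables with shape $\alpha$ and any common rate.

Let $D(u,c)=u\ln(u/c)-u+c$. For a finite non-negative vector $w$, define
\[
\Ent(w)=\min_{c\ge0}\sum_xD(w_x,c).
\]
The minimum is attained at the mean of $w$, and $\varphi=\Ent/\ln q$ on vectors of length $q$. Thus $\varphi$ is continuous, convex and homogeneous of degree one. It is therefore subadditive, and $0\le\varphi(u)\le|u|$.

The number $D(u,c)$ is the integral of $|u-s|/s$ over the interval between $c$ and $u$. It cannot increase when both arguments are clipped at the same level. Hence, with coordinatewise maxima and minima,
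\begin{equation}\label{eq:clip}
\varphi(u\vee T)\le\varphi(u),\qquad\varphi(u\wedge T)\le\varphi(u)\qquad(T>0).
\end{equation}

A \emph{line} $\ell$ in direction $j$ is a set of $q$ states that differ only in coordinate $j$. There are $nN/q$ lines, and each state lies on $n$ of them. For the distribution $w/|w|$, set
\begin{align*}
V(w)&=|w|\Big(1-\frac{H(\bm X^n)}{n\ln q}\Big)=\frac{\Ent(w)}{n\ln q},\\
U(w)&=|w|\Big(1-\frac{\sum_jH(X_j|\bm X_{-j})}{n\ln q}\Big)=\frac1n\sum_\ell\varphi(w_\ell),\\
M(w)&=|w|\Big(1-\frac{\sum_jH(X_j)}{n\ln q}\Big).
\end{align*}
Then $M\ge0$, and $V\le U$ because $\DTC\ge0$. By the definition of $\Omega$,
\begin{equation}\label{eq:UVM}
\frac{|w|\,\Omega}{n\ln q}=2V-U-M .
\end{equation}

\subsubsection*{Properties of the rate}

Under $\gam^{\otimes q}$ we have $\varphi(u)=|u|Z$, where $|u|$ is Gamma with shape $q\alpha$ and is independent of $Z$. The variational principle with $P=\gam^{\otimes q}$ and $Q=\rho^{\otimes q}$ gives the lower bound in Eq.~\eqref{eq:bracket}. For the upper bound, take $\rho$ to be Gamma with shape $\alpha$ and rate $1+b\E[Z]$.

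The function $F$ is non-negative, non-decreasing and concave, and Eq.~\eqref{eq:bracket} gives continuity at $0$. It is therefore continuous on $[0,\infty)$. The mean entropy of a $\mathrm{Dir}(q,\alpha)$ vector is $\psi(q\alpha+1)-\psi(\alpha+1)$~\cite{nemenman}, so $\omega_*=-\E[Z]<0$.

If $\omega\le\omega_*$, the upper bound in Eq.~\eqref{eq:bracket} gives $\cJ(\omega)=0$. Both bounds have derivative $-\alpha\omega_*$ at $b=0$. The expression maximised in Eq.~\eqref{eq:ldp} thus has derivative $\alpha(\omega-\omega_*)$ there, and so $\cJ(\omega)>0$ for $\omega>\omega_*$. For $\omega\ge0$ that expression is non-decreasing in $b$, so its maximum is at $b=1$. It remains to prove the limit in Eq.~\eqref{eq:ldp}.

\subsubsection*{A mean-field bound}

Mean-field approximations are known to be accurate on graphs of large degree~\cite{basak}. We need a version for interactions along lines. We prove it by conditioning on a few random sites, a method from Refs.~\cite{montanari,raghavendra} that was applied to free energies in Ref.~\cite{jain}.

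\begin{lemma}\label{lem:mf}
Let $\eta$ be a probability measure with finite support $G\subset[0,\infty)$, and let $b\ge0$. Then
\[
\limsup_{n\to\infty}\frac1N\ln\int e^{-bU}d\eta^{\otimes N}\le-\min_\rho\big\{\KL(\rho\|\eta)+b\,\cE(\rho)\big\}.
\]
\end{lemma}

\begin{proof}
We first show that any laws $\rho_1,\dots,\rho_q$ on $G$ satisfy
\begin{equation}\label{eq:ferro}
\int\varphi\,d(\rho_1\otimes\dots\otimes\rho_q)\ge\sum_{i=1}^q\cE(\rho_i).
\end{equation}
We have $\varphi(u)\ln q=\sum_iu_i\ln(qu_i)-s\ln s$ with $s=|u|$, and
\[
s\ln s=\int_0^\infty\big[e^{-st}-1+s(1-e^{-t})\big]\frac{dt}{t^2}.
\]
Terms that are sums of functions of single coordinates contribute equally to the two sides of Eq.~\eqref{eq:ferro}. The remaining term is $e^{-st}$. For it, the AM--GM inequality gives $\prod_iL_i(t)\le q^{-1}\sum_iL_i(t)^q$, where $L_i$ is the Laplace transform of $\rho_i$. This proves Eq.~\eqref{eq:ferro}.

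Now let $\sigma$ have law $Q\propto e^{-bU}\eta^{\otimes N}$, so that
\begin{equation}\label{eq:gibbs}
-\ln\int e^{-bU}d\eta^{\otimes N}=\KL(Q\|\eta^{\otimes N})+b\,\E[U(\sigma)].
\end{equation}
Put $\theta=n^{-1/(q-1)}$ and $K=\lceil\theta^{-1/2}\rceil$. Independently of $\sigma$, draw sets $S_1,\dots,S_K$ by placing each state in each set independently with probability $\theta$. Write $S^k=S_1\cup\dots\cup S_k$, with $S^0=\emptyset$. Let $S=S^k$ for an independent $k$ uniform on $\{0,\dots,K-1\}$. Then $\E|S|\le K\theta N=o(N)$.

Fix a state $x$. For every choice of the sets, the chain rule for mutual information gives
\[
\sum_{k=0}^{K-1}I(\sigma_x;\sigma_{S_{k+1}}|\sigma_{S^k})\le\ln|G|.
\]
The $n$ sets $\ell\setminus\{x\}$ with $\ell\ni x$ are disjoint, and each is contained in $S_{k+1}$ with probability $1/n$. With probability at least $1/2$ one or more of them is contained in $S_{k+1}$, and we then select one of these uniformly. Each line is selected with probability at least $1/(2n)$, independently of $S^k$. Therefore
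\begin{equation}\label{eq:pin}
\frac1n\sum_{\ell\ni x}\E\big[I(\sigma_x;\sigma_{\ell\setminus\{x\}}|\sigma_S)\big]\le\frac{2\ln|G|}K\to0 .
\end{equation}

Let $\rho_x$ be the conditional law of $\sigma_x$ given $(S,\sigma_S)$. The expected divergence of the conditional law of $\sigma_\ell$ from $\bigotimes_{x\in\ell}\rho_x$ is at most $\sum_{x\in\ell}\E[I(\sigma_x;\sigma_{\ell\setminus\{x\}}|\sigma_S)]$. By Eq.~\eqref{eq:pin}, its average over lines tends to zero. As $\varphi$ is bounded on $G^q$, Pinsker's inequality and Eq.~\eqref{eq:ferro} yield
\[
\E[U(\sigma)]\ge\sum_x\E[\cE(\rho_x)]-o(N).
\]
The chain rule and the superadditivity of divergence from a product measure yield
\[
\KL(Q\|\eta^{\otimes N})\ge\E\sum_{x\notin S}\KL(\rho_x\|\eta)\ge\sum_x\E[\KL(\rho_x\|\eta)]-o(N),
\]
because each term is bounded and $\E|S|=o(N)$. Inserting both estimates in Eq.~\eqref{eq:gibbs} proves the lemma.
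\end{proof}

\subsubsection*{The upper bound}

We begin by separating the effect of large weights. Fix $T>0$, and let $U_T(w)$ be the contribution to $U(w)$ of the lines on which every weight is at most $T$. Let $c$ be the mean of $w\vee T$, so that $c\ge T$ and $|w|\le Nc\le NT+|w|$.

If $w_x\le T$, then $D(w_x,c)\le c$. If $w_x>T$, then $D(w_x,c)$ equals $D(w_x\vee T,c)$ and is at most $w_x\ln N+c$. Since $\Ent(w)\le\sum_xD(w_x,c)$, we obtain two bounds:
\[
\Ent(w)\le\ln N\sum_xw_x\one_{\{w_x>T\}}+Nc,\qquad
\Ent(w)\le\Ent(w\vee T)+Nc .
\]
The function $\varphi$ vanishes on constant vectors, so Eq.~\eqref{eq:clip} gives
\[
V(w\vee T)\le U(w\vee T)\le U(w)-U_T(w).
\]
Add the two bounds on $\Ent(w)$ and use Eq.~\eqref{eq:UVM}. With $\delta_n=2/(n\ln q)$, this gives
\begin{equation}\label{eq:det}
\frac{|w|\,\Omega}{n\ln q}\le\sum_xw_x\one_{\{w_x>T\}}-U_T(w)+\delta_n(NT+|w|).
\end{equation}

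Next we discretise. Fix $b\in[0,1)$ and $L\ge1$. Let $\tau$ round $u\wedge L$ down to a finite grid in $[0,L]$ that contains $0$ and $L$. Choose the mesh to be at most $1/L$, and so small that $\varphi(\tau u)\le\varphi(u)+1/L$ for all $u\in[0,\infty)^q$. This is possible by Eq.~\eqref{eq:clip} and uniform continuity on $[0,L]^q$. Since $\varphi(\tau u)\le qL$,
\[
U_T(w)\ge U(\tau w)-\frac NL-qL\sum_x\one_{\{w_x>T\}} .
\]
By Eq.~\eqref{eq:det}, on the event $\Omega\ge\omega n\ln q$ the following variable is non-negative:
\[
\Xi=\sum_x(w_x+qL)\one_{\{w_x>T\}}-U(\tau w)-(\omega-\delta_n)|w|+N\Big(\delta_nT+\frac1L\Big).
\]

Let $\eta$ be the image of $\gam$ under $\tau$. Because $b<1$, the integral $\int_T^\infty e^{b(u+qL)}\gam(du)$ tends to zero as $T\to\infty$. We can therefore fix $T>L$ such that the image of $\exp[b(u+qL)\one_{\{u>T\}}]\,\gam(du)$ under $\tau$ is at most $e^{1/L}\eta$.

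Give the weights the rate $r_n=1-b(\omega-\delta_n)>0$. Multiplying their law by $e^{-b(\omega-\delta_n)u}$ turns it into $r_n^\alpha\gam$. Thus
\[
\Prob(\Omega\ge\omega n\ln q)\le\E\big[e^{b\Xi}\big]\le r_n^{\alpha N}e^{N(\delta_nT+2/L)}\int e^{-bU}d\eta^{\otimes N}.
\]
Writing $F_L(b)$ for the minimum in Lemma~\ref{lem:mf}, we conclude that
\begin{equation}\label{eq:upperL}
\limsup_{n\to\infty}\frac1N\ln\Prob(\Omega\ge\omega n\ln q)\le\alpha\ln(1-b\omega)+\frac2L-F_L(b).
\end{equation}

To remove the discretisation, let $\rho$ attain $F_L(b)$. Then $\KL(\rho\|\eta)\le F_L(b)\le\cE(\eta)\le\alpha$, so Eq.~\eqref{eq:entineq} shows that $\rho(\{L\})\to0$ as $L\to\infty$. Let $\hat\rho$ have density $(d\rho/d\eta)\circ\tau$ with respect to $\gam$. Then $\KL(\hat\rho\|\gam)=\KL(\rho\|\eta)$, and the inequality $\varphi(u)\le\varphi(\tau u)+|u-\tau u|$ gives
\[
\cE(\hat\rho)\le\cE(\rho)+\frac1L+\rho(\{L\})\,\E_\gam[u-L\mid u\ge L].
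\]
The last conditional mean is bounded in $L$, so $F(b)\le\liminf_{L\to\infty}F_L(b)$. Let $L\to\infty$ in Eq.~\eqref{eq:upperL} and optimise over $b<1$. By continuity of $F$, the resulting upper bound is $-\cJ(\omega)$.

\subsubsection*{The lower bound}

Now give the weights rate $1$. Any $\rho$ with $\KL(\rho\|\gam)<\infty$ has a finite mean $\bar\rho$, because $\gam$ has an exponential moment. Let $\mathcal C$ be the convex hull of the points
\[
(k,d)=\big(\KL(\rho\|\gam)+m,\;\cE(\rho)+\omega\bar\rho-(1-\omega)m\big),
\]
taken over all such $\rho$ and all $m\ge0$. We claim that
\begin{equation}\label{eq:claim}
\liminf_{n\to\infty}\frac1N\ln\Prob(\Omega\ge\omega n\ln q)\ge-k
\qquad\text{whenever }(k,d)\in\mathcal C\text{ and }d<0 .
\end{equation}

Write $(k,d)$ as a finite convex combination, with coefficients $\lambda_i$, of the points given by $(\rho_i,m_i)$. Put $m=\sum\lambda_im_i$, $\bar u=\sum\lambda_i\bar\rho_i$ and $\bar\cE=\sum\lambda_i\cE(\rho_i)$. Using only the first $\lfloor\sqrt n\rfloor$ coordinates, divide the states into classes of sizes $(\lambda_i+o(1))N$.

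Define a product law $Q$ for the weights as follows. Each of the $q$ states in which all variables agree receives a weight uniform on $[mN/q,\,mN/q+1]$. Every other state in class $i$ receives a weight with law $\rho_i$. Then $\KL(Q\|\gam^{\otimes N})=Nk+o(N)$. The following statements hold in $Q$-probability.
\begin{enumerate}
\item $|w|/N\to m+\bar u>0$, by the law of large numbers.
\item $V/N\ge m-o(1)$. Indeed, $H(\bm X^n)\le\ln(2q)+p\,n\ln q$, where $p$ is the probability that the variables do not all agree.
\item $U/N\le m+\bar\cE+o(1)$. In a direction $j>\sqrt n$ the lines are disjoint and each lies in one class. The $q$ lines through the special states have expected total weight $mN+\mathcal O(1)$. The sum of $\varphi$ over the other lines, divided by $N$, tends to $\bar\cE$ in $L^1$ and has the same law for every such $j$. The directions $j\le\sqrt n$ contribute at most $|w|/\sqrt n$ to $U$.
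\item $M/N\to0$. For $j>\sqrt n$, the random marginal distribution of $X_j$ tends to the uniform one, and its law does not depend on $j$. Bounded convergence then gives $\E_Q[M/|w|]\to0$.
\end{enumerate}
Together these give $2V-U-M-\omega|w|\ge-Nd-o(N)$. By Eq.~\eqref{eq:UVM}, $Q(\Omega\ge\omega n\ln q)\to1$, and Eq.~\eqref{eq:entineq} proves Eq.~\eqref{eq:claim}.

Let $k_*=\inf\{k:(k,d)\in\mathcal C,\ d<0\}$. Points with $d<0$ exist because $\omega<1$. Separate $\mathcal C$ from the open quadrant $\{k<k_*,\ d<0\}$ by a linear functional. Its coefficients are non-negative, and the coefficient of $k$ is non-zero because $\mathcal C$ has points with $d<0$. Hence there is a $\beta\ge0$ with $k+\beta d\ge k_*$ on $\mathcal C$.

Letting $m\to\infty$ shows that $\beta(1-\omega)\le1$. So $r=1+\beta\omega$ is positive and at least $\beta$, and $b=\beta/r\in[0,1]$ satisfies $1-b\omega=1/r$. Taking $m=0$ and rescaling $\rho$ by the factor $r$, we find
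\[
k_*\le\inf_\rho\big\{\KL(\rho\|\gam)+(r-1)\bar\rho+\beta\,\cE(\rho)\big\}=\alpha\ln r+F(b)\le\cJ(\omega).
\]
With Eq.~\eqref{eq:claim}, this completes the proof of Theorem~\ref{thm:dir}.

\subsection*{Sign of $\Omega$ in Gaussian systems}

In this section $C$ and all implied constants are absolute. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and take gradients in the Frobenius inner product.

We use the Daleckii--Krein formula~\cite[Ch.~V]{bhatia}. It states that, in an eigenbasis of a symmetric matrix $Y$ with eigenvalues $y_i$, the derivative $Df(Y)$ of a smooth matrix function multiplies entry $(i,j)$ by $(f(y_i)-f(y_j))/(y_i-y_j)$. This ratio is read as $f'(y_i)$ when $y_i=y_j$.

\subsubsection*{An exact representation}

The Gaussian entropy formula gives
\[
2\,\TC=\sum_i\ln\Sigma_{ii}-\ln\det\Sigma,\qquad
2\,\DTC=\sum_i\ln(\Sigma^{-1})_{ii}+\ln\det\Sigma .
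\]
Both are unchanged by rescaling the variables. We use the coordinates $Y=\Sigma^{1/2}-\Sigma^{-1/2}$, a matrix form of the classical Cauchy--Schl\"omilch substitution. Equivalently, $\Sigma=f(Y)$, where $f(y)=e^{x(y)}$ and $x(y)=2\operatorname{arsinh}(y/2)$. The matrix $Y$ ranges over all symmetric matrices, and
\[
\Sigma^{-1}=f(-Y),\qquad\Sigma+\Sigma^{-1}=2\bm I_n+Y^2 .
\]
Viewed as a function of $Y$, the O-information $\Omega(Y)$ is therefore odd.

We introduce an auxiliary ensemble, with expectation $\Et$. Let $a_1,\dots,a_n$ be independent Gamma variables with shape $\kappa$ and rate $2$, and put $A=\operatorname{diag}(a_i)$. Given $a$, let $Y$ be the centred Gaussian symmetric matrix with density proportional to $e^{-\tr AY^2}$. Note that
\[
\tr AY^2=\sum_ia_iY_{ii}^2+\sum_{i<j}(a_i+a_j)Y_{ij}^2 .
\]
With $t_i=\tanh(x(y_i)/4)$, define
\[
\Lambda(a)=\prod_{i<j}\Big(\frac{2\sqrt{a_ia_j}}{a_i+a_j}\Big)^{1/2},\qquad
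\Theta(Y)=\prod_{i\le j}\frac{1-t_it_j}{1+t_it_j}.
\]
Clearly $0<\Lambda\le1$. Expanding the logarithm of $\Theta$ and writing $p_k=\sum_it_i^k$, we get
\begin{equation}\label{eq:theta}
-\ln\Theta=\sum_{k\text{ odd}}\frac1k\Big(p_k^2+\sum_it_i^{2k}\Big)
=\sum_{k\text{ odd}}\frac{p_k^2}k+\frac14\sum_i\ln\Big(1+\frac{y_i^2}4\Big).
\end{equation}
Hence $0<\Theta\le1$ as well.

\begin{lemma}\label{lem:rep}
For every measurable $g\ge0$,
\begin{equation}\label{eq:rep}
\E\big[e^{\nu\Omega/2}g(\Omega)\big]=B_{n,\nu}\,\Et\big[\Lambda(a)\,\Theta(Y)\,g(\Omega(Y))\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu(d\Sigma)=(\det\Sigma)^{-(n+1)/2}\prod_{i\le j}d\Sigma_{ij}$. After division by $2$, which does not affect $\Omega$, the Wishart matrix has law $\mathcal Z^{-1}(\det\Sigma)^{\nu/2}e^{-\tr\Sigma}\mu(d\Sigma)$, where
\[
\mathcal Z=\pi^{n(n-1)/4}\prod_{j=0}^{n-1}\Gamma\Big(\frac{\nu-j}2\Big).
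\]
In terms of $d_i=\Sigma_{ii}$ and the correlation matrix $R$, we have $\mu(d\Sigma)=\mu_0(dR)\prod_i\mathrm{d}d_i/d_i$, where $\mu_0(dR)=(\det R)^{-(n+1)/2}dR$. Put $v_i=(R^{-1})_{ii}$. Then
\[
(\det R)^{\nu/2}e^{\nu\Omega/2}=e^{-\nu(\TC+\DTC)/2}=\prod_iv_i^{-\nu/4}.
\]
Integrating out the $d_i$ gives
\[
\E\big[e^{\nu\Omega/2}g(\Omega)\big]=\frac{\Gamma(\nu/2)^n}{\mathcal Z}\int g(\Omega)\prod_iv_i^{-\nu/4}\,\mu_0(dR).
\]

We now restore the $d_i$ with a weight that is invariant under inversion. Gamma and Beta integrals give
\[
\int_0^\infty\!\!\int_0^\infty a^{\nu/2-1}e^{-a(s+v/s)}\,da\,\frac{ds}s=\frac12\,\Gamma\Big(\frac\nu4\Big)^2v^{-\nu/4}.
\]
Apply this with $s=d_i$ and $v=v_i$, and note that $d_i+v_i/d_i=(\Sigma+\Sigma^{-1})_{ii}=2+(Y^2)_{ii}$. We obtain
\begin{equation}\label{eq:mid}
\E\big[e^{\nu\Omega/2}g(\Omega)\big]=\frac{2^n\,\Gamma(\nu/2)^n}{\mathcal Z\,\Gamma(\nu/4)^{2n}}
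\iint g(\Omega)\,e^{-\tr AY^2}\mu(d\Sigma)\prod_ia_i^{\nu/2-1}e^{-2a_i}da_i .
\end{equation}

Next we change variables from $\Sigma$ to $Y$. With $x_i=x(y_i)$, the Daleckii--Krein formula gives
\[
\frac{\mu(d\Sigma)}{dY}=\prod_ix'(y_i)\prod_{i<j}\frac{2\sinh\frac{x_i-x_j}2}{y_i-y_j}
=\prod_{i\le j}\frac{\cosh\frac{x_i-x_j}4}{\cosh\frac{x_i+x_j}4}=\Theta(Y).
\]
Here we used $x'(y_i)=1/\cosh(x_i/2)$ and $y_i-y_j=4\cosh\frac{x_i+x_j}4\sinh\frac{x_i-x_j}4$.

The Gaussian normalising constant is
\[
\int e^{-\tr AY^2}dY=\pi^{n(n+1)/4}\,2^{-n(n-1)/4}\,\Lambda(a)\prod_ia_i^{-(n+1)/4}.
\]
Each $a_i$ is then left with the weight $a_i^{\kappa-1}e^{-2a_i}$, whose total mass is $2^{-\kappa}\Gamma(\kappa)$. So Eq.~\eqref{eq:mid} takes the form of Eq.~\eqref{eq:rep}, with prefactor
\[
\Bigg[\frac{2^{(3-\nu)/2}\sqrt\pi\,\Gamma(\frac\nu2)\,\Gamma(\kappa)}{\Gamma(\frac\nu4)^2}\Bigg]^n\prod_{j=0}^{n-1}\Gamma\Big(\frac{\nu-j}2\Big)^{-1}.
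\]
This equals $B_{n,\nu}$ by the duplication formula $\sqrt\pi\,\Gamma(\frac\nu2)=2^{\nu/2-1}\Gamma(\frac\nu4)\Gamma(\frac\nu4+\frac12)$.
\end{proof}

\subsubsection*{The fluctuation relation}

The map $Y\mapsto-Y$ preserves the auxiliary ensemble and $\Theta$, and it reverses the sign of $\Omega$. By Lemma~\ref{lem:rep},
\[
\E\big[e^{\nu\Omega/2}g(\Omega)\big]=\E\big[e^{\nu\Omega/2}g(-\Omega)\big].
\]
Replacing $g(z)$ by $e^{\nu z/2}g(z)$ proves Eq.~\eqref{eq:fr}.

We also need the behaviour of $\Omega$ near $Y=0$. We can write
\[
\Omega(Y)=\sum_i\operatorname{artanh}\frac{(\sinh x(Y))_{ii}}{(\cosh x(Y))_{ii}}-\tr x(Y).
\]
Here $\cosh x=1+y^2/2$, $\sinh x=y+y^3/8+\cdots$ and $x=y-y^3/24+\cdots$. So $\Omega$ has no linear term, and its cubic term is the triangle sum familiar from Refs.~\cite{caprioglio,menesse}:
\begin{equation}\label{eq:cubic}
\Omega_3(Y)=\frac16\tr Y^3-\frac12\sum_iY_{ii}(Y^2)_{ii}+\frac13\sum_iY_{ii}^3=\sum_{i<j<k}Y_{ij}Y_{jk}Y_{ik}.
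\end{equation}

For $n\ge3$, $\Omega$ is thus a non-zero real-analytic function, and $\Prob(\Omega=0)=0$. Take $g(z)=e^{-\nu|z|/2}$ in Lemma~\ref{lem:rep}. By the symmetry above, positive and negative values contribute equally, so
\begin{equation}\label{eq:exact}
2\,\Prob(\Omega\ge0)=\E\big[e^{\nu(\Omega-|\Omega|)/2}\big]=B_{n,\nu}\,\Et\big[\Lambda\,\Theta\,e^{-\nu|\Omega|/2}\big].
\end{equation}
The first equality gives the first inequality in Eq.~\eqref{eq:B}. The second inequality follows from Lemma~\ref{lem:rep} with $g=1$, since $\Lambda\Theta\le1$. This proves Theorem~\ref{thm:fr}.

\subsubsection*{Size of the prefactor}

We show that, uniformly in $\nu\ge n\ge3$,
\begin{equation}\label{eq:lnB}
\ln B_{n,\nu}=-n^2\cI(\nu/n)+\mathcal O(n^2/\nu).
\end{equation}
Let $\bar z=2\kappa+1=\nu-(n-1)/2$, which is the mean of the numbers $z_j=\nu-j$, $0\le j<n$. Then
\[
\ln B_{n,\nu}=n\ln\frac{\sqrt2\,\Gamma(\frac\nu4+\frac12)\Gamma(\kappa)}{\Gamma(\frac\nu4)\Gamma(\kappa+\frac12)}
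-\sum_j\Big[\ln\Gamma\Big(\frac{z_j}2\Big)-\ln\Gamma\Big(\frac{\bar z}2\Big)\Big].
\]
Since $\kappa\ge\nu/6$, the first term is $\frac n2\ln\frac\nu{2\kappa}+\mathcal O(n/\nu)=\mathcal O(n^2/\nu)$.

For the sum, put $k(z)=z\ln(z/\nu)-z+\nu$. By Stirling's formula, $2\ln\Gamma(z/2)$ equals $k(z)-\ln z+\mathcal O(1/z)$ plus an affine function of $z$. The affine function cancels in the sum. Both $\sum_j1/z_j$ and $\sum_j\ln(z_j/\bar z)$ are $\mathcal O(n^2/\nu)$. This holds term by term if $\nu\ge2n$, and otherwise both sums are $\mathcal O(n)$, using $n!\ge(n/e)^n$. Therefore
\[
-2\ln B_{n,\nu}=\sum_jk(z_j)-nk(\bar z)+\mathcal O(n^2/\nu).
\]
On $[\nu-n,\nu]$ the function $k$ decreases from at most $n^2/\nu$ to $0$, and $|k'|\le n/\nu$ on $[\nu-n/2,\nu]$. Up to $\mathcal O(n^2/\nu)$, the right side is thus
\[
\int_{\nu-n}^\nu k(z)\,dz-nk(\nu-n/2)=2n^2\cI(\nu/n).
\]
This proves Eq.~\eqref{eq:lnB}, and with it the upper bound in Eq.~\eqref{eq:wish}. Jensen's inequality also gives $\E[\Omega]\le(2/\nu)\ln B_{n,\nu}$, which tends to $-\infty$ when $\nu=n$.

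\subsubsection*{Size of the correction factors}

\begin{lemma}\label{lem:grad}
Every real symmetric $Y$ satisfies $\|\nabla(\Omega-\Omega_3)(Y)\|_F\le C\sqrt n\,\|Y\|^4$.
\end{lemma}

\begin{proof}
We have $2\Omega(Y)=h(Y)-h(-Y)$, where $h(Y)=\sum_i\ln f(Y)_{ii}-\tr x(Y)$. Since $Df(Y)$ is self-adjoint,
\begin{equation}\label{eq:gradh}
\nabla h(Y)=Df(Y)[\Delta]-x'(Y),\qquad\Delta=\operatorname{diag}\big(1/f(Y)_{ii}\big).
\end{equation}
For real $y$ we have $0<x'\le1$, and each of $f$, $1/f$ and $f'$ is at most $(1+|y|)^2$. Hence, for all real symmetric $Y$,
\begin{equation}\label{eq:crude}
\|\nabla\Omega(Y)\|_F\le2\sqrt n\,(1+\|Y\|)^4 .
\end{equation}

The power series of $x$ and of $f(y)=1+y^2/2+y\sqrt{1+y^2/4}$ converge for $|y|<2$. For complex symmetric $Y$ with $\|Y\|\le1/4$, they give $\|f(Y)-\bm I_n\|\le1/2$, and so $\|\Delta\|_F\le2\sqrt n$. Differentiating the series term by term, we see that Eq.~\eqref{eq:gradh} extends holomorphically to these $Y$, with Frobenius norm at most $C\sqrt n$.

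For real $Y\neq0$, the function $\zeta\mapsto\nabla\Omega(\zeta Y/\|Y\|)$ is therefore holomorphic and bounded by $C\sqrt n$ on $|\zeta|\le1/4$. It is even and vanishes at $0$, and its quadratic term is given by $\nabla\Omega_3$. Cauchy's estimates prove the lemma for $\|Y\|\le1/8$. They also give $\|\nabla\Omega_3(Y)\|_F\le C\sqrt n\|Y\|^2$ for all $Y$. Together with Eq.~\eqref{eq:crude}, this covers $\|Y\|>1/8$.
\end{proof}

\begin{lemma}\label{lem:corr}
If $\nu\ge\max(n,25)$, then
\[
\Et[-\ln(\Lambda\Theta)]\le C\frac{n^2}\nu,\qquad
\Et|\Omega_3|\le C\Big(\frac n\nu\Big)^{3/2},\qquad
\Et|\Omega-\Omega_3|\le C\Big(\frac n\nu\Big)^{5/2}.
\]
\end{lemma}

\begin{proof}
Let $a_*=\min_ia_i$ and $s=\kappa/2$, so that $s\ge(\nu-1)/8\ge3$. Since $e^{\psi(s)}\ge s-\frac12\ge s/2$,
\[
\Et[a_*^{-s}]\le n\,2^s\frac{\Gamma(s)}{\Gamma(2s)}\le n\,2^se^{-s\psi(s)}\le n\Big(\frac4s\Big)^s .
\]
Also $n^{1/s}\le e^8$. It follows that
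\begin{equation}\label{eq:amin}
\Et[a_*^{-p}]\le C\nu^{-p}\qquad(0\le p\le3).
\end{equation}

Given $a$, we have $\tr AY^2\ge a_*\|Y\|_F^2$. An odd function $\chi(Y)$ has conditional mean zero, so the Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:poincare}
\Et[\chi^2\mid a]\le\frac1{2a_*}\Et\big[\|\nabla\chi\|_F^2\mid a\big].
\end{equation}
Adding a suitable independent centred Gaussian matrix to $Y$ produces the orthogonal ensemble with density proportional to $e^{-a_*\tr Y^2}$. The eighth moment of the operator norm in that ensemble is at most $C(n/a_*)^4$~\cite{agz}. By Jensen's inequality, $\Et[\|Y\|^8\mid a]\le C(n/a_*)^4$ too.

Equation~\eqref{eq:poincare} and Lemma~\ref{lem:grad} now give $\Et[(\Omega-\Omega_3)^2\mid a]\le C(n/a_*)^5$. The terms of the triangle sum in Eq.~\eqref{eq:cubic} are conditionally orthogonal, so $\Et[\Omega_3^2\mid a]\le(n/a_*)^3$. Taking square roots and using Eq.~\eqref{eq:amin} proves the last two estimates.

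For $\Theta$ we use Eq.~\eqref{eq:theta}. Each $p_k$ with $k$ odd is an odd function of $Y$. The function $t(y)=\tanh(x(y)/4)$ satisfies $0<t'\le(1-t^2)/4$, so
\[
\sum_{k\ge1}\frac{\|\nabla p_k\|_F^2}k=\sum_i\sum_{k\ge1}k\,t_i^{2k-2}\,t'(y_i)^2\le\frac n{16}.
\]
The last term of Eq.~\eqref{eq:theta} is at most $\tr Y^2/16$. With Eq.~\eqref{eq:poincare}, this gives $\Et[-\ln\Theta\mid a]\le Cn^2/a_*$. Finally,
\[
\Et[-\ln\Lambda]=\frac12\binom n2\big[\psi(2\kappa)-\psi(\kappa)-\ln2\big]\le\frac{n^2}{4\kappa},
\]
because $\ln z-1/z\le\psi(z)\le\ln z$. The first estimate follows from Eq.~\eqref{eq:amin}.
\end{proof}

\subsubsection*{The lower bound and the critical window}

For $\nu\ge25$, apply Jensen's inequality to Eq.~\eqref{eq:exact} and use Lemma~\ref{lem:corr}:
\[
\ln[2\,\Prob(\Omega\ge0)]\ge\ln B_{n,\nu}-\Et[-\ln(\Lambda\Theta)]-\frac\nu2\Et|\Omega|
\ge\ln B_{n,\nu}-C\frac{n^2}\nu-C\sqrt{\frac{n^3}\nu}.
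\]
Since $n^2/\nu\le\sqrt{n^3/\nu}$, Eq.~\eqref{eq:lnB} gives the lower bound in Eq.~\eqref{eq:wish}. In the remaining range $3\le n\le\nu\le25$, the probability is continuous in $\nu$ and is positive by Eq.~\eqref{eq:exact}. Enlarging $C$ covers this compact range.

Now suppose that $n\to\infty$ and $n^3/\nu\to\lambda<\infty$, so that $n^2/\nu\to0$. Then Eq.~\eqref{eq:lnB} gives $B_{n,\nu}\to e^{-\lambda/48}$. By Lemma~\ref{lem:corr}, $\Lambda\Theta\to1$ and $\nu(\Omega-\Omega_3)\to0$ in probability in the auxiliary ensemble.

For $i<j$, write $Y_{ij}=\xi_{ij}G_{ij}/\sqrt\nu$ with $\xi_{ij}^2=\nu/(2a_i+2a_j)$. The $G_{ij}$ are independent standard normal variables, independent of $a$. The sum $a_i+a_j$ is Gamma with shape $2\kappa\sim\nu$ and rate $2$, so $\xi_{ij}\to1$ in $L^6$. By orthogonality of the triangle terms,
\[
\nu\,\Omega_3-\nu^{-1/2}\sum_{i<j<k}G_{ij}G_{jk}G_{ik}\to0\quad\text{in }L^2 .
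\]
The last sum is $\frac16\tr G^3$, where $G$ is the symmetric matrix with entries $G_{ij}$ and zero diagonal. The central limit theorem for moments of Wigner matrices~\cite[Sec.~2.1.7]{agz} gives $n^{-3/2}\tr G^3\to\mathcal N(0,6)$ in law. Hence $\nu\Omega\to\mathcal N(0,\lambda/6)$ in the auxiliary ensemble.

Let $s=\sqrt{\lambda/24}$ and let $W$ be standard normal. The integrand in Eq.~\eqref{eq:exact} is bounded, so
\[
2\,\Prob(\Omega\ge0)\to e^{-s^2/2}\,\E\big[e^{-s|W|}\big]=2\,\Phi(-s).
\]
This is Eq.~\eqref{eq:window}, and the proof of Theorem~\ref{thm:wish} is complete.

\end{document}
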